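\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\def\outcome{{\mathcal{C}}}
\def\val{{\sf val}}
\def\rk{{\sf rk}}
\def\ID{{\sf ID}}
\def\NOT{{\sf NOT}}
\def\AND{{\sf AND}}
\def\OR{{\sf OR}}
\def\NAND{{\sf NAND}}
\def\NOR{{\sf NOR}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Reaching Stable Outcomes in Modified Fractional Hedonic Games:\\ Lower Bounds on Unweighted Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{modified fractional hedonic game} on an undirected unweighted graph, the nodes are agents who split into coalitions. The utility of an agent is the fraction of the other members of her coalition who are her neighbors. Monaco, Moscardelli and Velaj showed that such a game always has a strong Nash stable outcome of maximum welfare, computable in polynomial time. They also showed that unilateral improving moves may cycle.

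We ask whether the agents can reach a stable outcome from a given one when their moves are scheduled as favorably as possible. For unilateral moves, we prove that deciding this is PSPACE-complete even on unweighted trees of bounded degree. On such trees with $n$ nodes, the shortest way to a Nash stable outcome can take $2^{\Omega(n)}$ moves. Both results also hold for fractional hedonic games. The previous hardness result was NP-hardness, with asymmetric valuations of both signs. In the modified games these lower bounds disappear once two agents may move together: on every unweighted graph and from every outcome, $O(n^4)$ improving moves of at most two agents suffice to reach a strong Nash stable outcome.
\end{abstract}

\section{Introduction}
When people form teams or communities, there is usually nobody who can impose a partition on them. They start from the groups they happen to be in, and they change group when this is to their advantage. The existence of a stable partition is informative in such a setting only if these changes can lead to one.

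Hedonic games \cite{DG80} describe coalition formation by agents who care only about the members of their own coalition. We consider \emph{modified fractional hedonic games} (MFHGs), due to Olsen \cite{O12}, on undirected unweighted graphs. An agent counts her neighbors in her coalition and divides by the number of its other members. In \emph{fractional hedonic games} (FHGs) \cite{ABBHOP19} she divides by the number of all its members. An outcome is \emph{Nash stable} if no agent gains by changing coalition alone. It is \emph{strong Nash stable} if no set of agents can change coalitions so that all of them gain.

Monaco, Moscardelli and Velaj \cite{MMV} proved that unweighted MFHGs are very well behaved: an optimal outcome can be computed in polynomial time and then turned into a strong Nash stable outcome of the same welfare. They also gave a tree with eight nodes on which best responses cycle. That cycle is easy to leave, since in its first outcome a single move forms the grand coalition, which is Nash stable. One could therefore hope that a good schedule of the moves always leads to stability, and does so quickly, at least on trees.

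Our aim is to determine whether their positive result extends in this way to arbitrary initial outcomes. The answer depends on whether agents move alone or may also move in pairs.

\subsection{Related Work}
Kaklamanis et al.\ \cite{KKPP21} show that some optimal outcome of every unweighted MFHG is Nash stable. Monaco et al.\ \cite{MMV} prove the results just described (their Theorems 6 and 12). They also prove that an outcome resisting deviations of at most two agents has at least half of the optimal welfare (their Theorem 9). Demeulemeester and Peters \cite{DP24} show that in symmetric MFHGs an outcome without blocking coalitions of size at most two is in the core. Our Lemma~\ref{lem:strong} is an analogue for strong Nash stability on unweighted graphs.

For unweighted FHGs, Bil\`o et al.\ \cite{BFFMM18} show that optimal outcomes on trees are Nash stable, and that best responses can cycle on bipartite graphs. Recently, Bil\`o \cite{B26} gave a bipartite graph with sixteen nodes and girth four, together with an outcome from which no sequence of improving moves reaches Nash stability. This is the closest earlier example. Convergence is known in unweighted FHGs for some other kinds of deviation, such as the formation of cliques \cite{CMM19}.

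Brandt, Bullinger and Wilczynski \cite{BBW23} study the problems of deciding whether some sequence of moves converges, and whether all do, when a move needs the consent of the coalition being joined. The closest complexity result is due to Zech and Bullinger \cite{ZB25}. They show that these problems are NP-hard and coNP-hard, respectively, for a wide range of unilateral moves in additively separable games, FHGs and MFHGs. Their reductions use asymmetric valuations of both signs, and they propose restricted valuations and group deviations for further study.

PSPACE-completeness is known for dynamics in other models, such as graphical games \cite{FP08} and synchronous opinion diffusion on directed networks \cite{CLPT20}. Those models allow one agent to influence another without being influenced in return. Our main task is to obtain this effect on an undirected unweighted tree. We use classical ideas from the design of asynchronous circuits: persistence, also called semi-modularity \cite{MB59}, handshakes, and non-overlapping clock phases (see \cite{SF01}).

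\subsection{Our Results}
We first let two agents move together. For every unweighted MFHG and every initial outcome, a simple priority rule reaches a strong Nash stable outcome in $O(n^4)$ steps, where $n$ is the number of agents (Theorem~\ref{thm:pairs}).

We then turn to unilateral moves. We give an unweighted MFHG with ten agents and an outcome from which Nash stability cannot be reached (Theorem~\ref{thm:ten}). On disjoint copies of it, uniformly random moves starting from the singletons go on forever with probability $1-2^{-\Omega(n)}$.

Our main result concerns unweighted trees whose degree is bounded by a large absolute constant. Given such a tree and an initial outcome, it is PSPACE-hard to distinguish the case in which \emph{every} schedule reaches a Nash stable outcome from the case in which \emph{none} does (Theorem~\ref{thm:pspace}). Both convergence problems are therefore PSPACE-complete. There are also such trees and initial outcomes for which every schedule converges, but only after $2^{\Omega(n)}$ moves (Theorem~\ref{thm:exp}). The initial outcome is part of the construction, and its coalitions need not induce connected subgraphs.

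\subsection{Comparison between MFHGs and Fractional Hedonic Games}
Theorems~\ref{thm:pspace} and~\ref{thm:exp} hold for FHGs too, with the same trees. In particular, the phenomenon found in \cite{B26} on bipartite graphs already occurs on trees.

The two models differ when pairs may move. Unweighted FHGs may have no outcome that resists deviations of two agents \cite{BFFMM15}, so Theorem~\ref{thm:pairs} has no counterpart for them. Both models differ from the additively separable one \cite{BJ02}, in which the number of neighbors is not divided by anything. There every move increases the number of edges inside coalitions, so at most $n-1$ moves can be made on a tree.

\section{Preliminaries}
All graphs defining games are undirected and unweighted. Let $G=(N,E)$ and $n=|N|$. As in \cite{MMV}, an \emph{outcome} $\outcome$ assigns every agent $i\in N$ to one of $n$ candidate coalitions, some of which may be empty. We write $\outcome(i)$ for the coalition of $i$, and $d_i(C)$ for the number of neighbors of $i$ in $C$. The \emph{value} of a coalition $C$ to $i$ is
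\[
\val_i(C)=\frac{d_i(C)}{|C\setminus\{i\}|+\lambda},
\]
with $\val_i(C)=0$ whenever $d_i(C)=0$. Here $\lambda=0$ in the MFHG and $\lambda=1$ in the FHG. Unless stated otherwise, $\lambda=0$. The \emph{utility} of $i$ is $u_i(\outcome)=\val_i(\outcome(i))$, and the \emph{welfare} of $\outcome$ is the sum of the utilities. If $i\notin C$, then $\val_i(C)$ is the utility that $i$ obtains by joining $C$.

A \emph{move} takes one agent $i$ to a candidate coalition $C$ with $\val_i(C)>u_i(\outcome)$. It is a \emph{best response} if $C$ has maximum value to $i$. Notice that $C$ must contain a neighbor of $i$. An outcome is \emph{Nash stable} if it admits no move.

In a \emph{joint move}, all agents of a non-empty set change coalition at once, possibly to different ones, and all of them strictly gain. An outcome is \emph{$k$-strong Nash stable} if it admits no joint move of at most $k$ agents. It is \emph{strong Nash stable} if this holds for $k=n$.

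A \emph{dynamics} is a sequence of moves. It is \emph{maximal} if it is infinite or ends in a Nash stable outcome. Following \cite{BBW23,ZB25}, we consider two problems whose input is a graph and an initial outcome. \textsc{Possible Convergence} asks whether some dynamics reaches a Nash stable outcome. \textsc{Necessary Convergence} asks whether every dynamics is finite.

\section{Reaching strong Nash stable outcomes}
In this section we show that joint moves of at most two agents always suffice to reach strong Nash stability.

Call an agent \emph{saturated} if her utility is $1$, the largest possible. Call an outcome \emph{covered} if every edge has a saturated endpoint. We use two immediate properties.
\begin{itemize}
\item[(P1)] If an unsaturated agent is not alone, her coalition contains another agent who is not her neighbor. That agent is unsaturated too.
\item[(P2)] In a covered outcome, the neighbors of an unsaturated agent in her own coalition are exactly its saturated members.
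\end{itemize}
If both endpoints of an edge are unsaturated, both gain by moving to the same empty candidate coalition. If no candidate coalition is empty, then all agents are alone, and one endpoint can simply join the other. In both cases we call the step a \emph{pairing}.

\begin{lemma}\label{lem:strong}
In an unweighted MFHG, every covered Nash stable outcome is strong Nash stable. In particular, $2$-strong and strong Nash stability coincide.
\end{lemma}
\begin{proof}
Suppose that a set $K$ has a joint move from a covered Nash stable outcome $\outcome$. The agents of $K$ are unsaturated, so their neighbors are saturated and do not move. Let $i\in K$ enter the candidate coalition $C$, which becomes $C'$. Then $d_i(C')=d_i(C)>0$, and Nash stability gives
\[
\frac{d_i(C)}{|C'|-1}>u_i(\outcome)\ge\frac{d_i(C)}{|C|}.
\]
Hence $|C'|\le|C|$. No candidate coalition grows, so all of them keep their sizes.

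Now choose $i\in K$ with maximum $u_i(\outcome)$. Some $j\in K$ leaves the coalition $C$ that $i$ enters. The neighbors of $i$ in $C$ are saturated, so they are neighbors of $j$. The new utility of $i$ is thus at most $d_j(C)/(|C|-1)=u_j(\outcome)\le u_i(\outcome)$, a contradiction.

The last assertion follows because a $2$-strong Nash stable outcome admits no pairing and is therefore covered.
\end{proof}

\begin{theorem}\label{thm:pairs}
Start from any outcome of an unweighted MFHG. Perform an arbitrary pairing whenever the outcome is not covered, and an arbitrary move otherwise. This process stops after $O(n^4)$ steps in a strong Nash stable outcome.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:strong}, it suffices to bound the number of steps.

Call a coalition \emph{live} if it has a saturated member. There are at most $n/2$ live coalitions. A live coalition stays live when one unsaturated agent, or two adjacent ones, leave it, because by (P1) its saturated members are not left alone. Hence a pairing increases the number of live coalitions. A move from a covered outcome does not decrease this number: the mover joins a neighbor, who is saturated and remains so. There are therefore at most $n/2$ pairings. Every uncovered outcome is followed by a pairing, so it remains to show that a dynamics visiting only covered outcomes has $O(n^3)$ moves.

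We use a potential in the style of Rosenthal \cite{R73}. Let $\rk(x)$ be the number of distinct fractions $a/b>x$ with integers $1\le a\le b\le n$. For a non-empty coalition $C$, let $q(C)$ be the minimum of $|C|-1$ and the number of its saturated members. Define
\[
\psi(C)=\sum_{t=q(C)}^{|C|-1}\rk\left(\frac{q(C)}{t}\right),
\]
where $0/0=0$ and $\psi(\emptyset)=0$. A clique with at least two nodes has $\psi=\rk(1)=0$. The sum $\Psi$ of $\psi$ over all coalitions is an integer between $0$ and $n^3$. Consider a move between covered outcomes, in which $i$ goes from $C$ to $C'$ and raises her utility from $x$ to $y$.

By (P2), $x=q(C)/(|C|-1)$. We claim that $q(C)$ is unchanged when $i$ leaves, unless $C$ becomes empty. If $q(C)=0$, then $C$ contains no edge and this is clear. Otherwise, by (P1), some unsaturated members remain. If exactly one remains, the coalition becomes a clique with $q(C)+1$ nodes. If several remain, they are pairwise non-adjacent and stay unsaturated. This proves the claim. In every case $\psi(C)$ loses exactly its last term, $\rk(x)$.

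We next show that $\psi(C')$ grows by $\rk(y)$. Suppose first that $C'$ has an unsaturated member $j$. Agent $i$ is adjacent to no unsaturated member. She is adjacent to every saturated member, since otherwise that member and $j$ would be adjacent and unsaturated after the move. So $q(C')$ is unchanged, $y=q(C')/|C'|$, and the sum gains the term $\rk(y)$.

Suppose instead that all members of $C'$ are saturated. Then $C'$ is a clique. Since the new outcome is covered, $i$ has at most one non-neighbor in it. If she has one, then again $q(C')=|C'|-1$ is unchanged and $y=q(C')/|C'|$. If she has none, then $\psi(C')$ remains $0$ and $\rk(y)=0$.

Since $\rk(y)<\rk(x)$, the move decreases $\Psi$, and the bound follows.
\end{proof}

By \cite[Theorem 9]{MMV}, the outcome reached has at least half of the optimal welfare.

\section{Reaching Nash stable outcomes}
From now on agents move alone. We start with a small game in which no schedule helps. Like the example for FHGs in \cite{B26}, it consists of two fixed blocks and a group that travels between them.

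\begin{theorem}\label{thm:ten}
There exist an unweighted MFHG with ten agents and an outcome from which no dynamics reaches a Nash stable outcome. This outcome can itself be reached by a dynamics from the singletons.
\end{theorem}
\begin{proof}
Take two disjoint triangles $U$ and $U'$ and a set $M=\{x_1,x_2,y,z\}$ of further nodes. Join $x_1$ and $x_2$ to each other, to $y$, and to all of $U\cup U'$. Join $y$ to $z$. For $S\subseteq M$, let $\outcome_S$ have the two coalitions $U\cup(M\setminus S)$ and $U'\cup S$. Table~\ref{tab:ten} lists the utility of every agent, followed, if it is less than $1$, by her value for the other coalition.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccccc}
\toprule
$S$ & $x_1$ & $x_2$ & $y$ & $z$ & $U$ & $U'$\\
\midrule
$\emptyset$ & $\frac56,1$ & $\frac56,1$ & $\frac12,0$ & $\frac16,0$ & $\frac23,0$ & $1$\\
$\{x_1\}$ & $1$ & $\frac45,1$ & $\frac25,\frac14$ & $\frac15,0$ & $\frac35,\frac14$ & $1$\\
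$\{x_1,x_2\}$ & $1$ & $1$ & $\frac14,\frac25$ & $\frac14,0$ & $\frac12,\frac25$ & $1$\\
$\{x_1,x_2,y\}$ & $1$ & $1$ & $\frac25,\frac14$ & $0,\frac16$ & $\frac23,\frac13$ & $\frac45,0$\\
\bottomrule
\end{tabular}
\caption{Utilities and alternatives in $\outcome_S$.}\label{tab:ten}
\end{table}

From $\outcome_\emptyset$, the only possibility is that $x_1$ and $x_2$ move, in either order, then $y$, and then $z$. This leads to $\outcome_M$, which is $\outcome_\emptyset$ with the triangles exchanged. So the moves never end.

Both coalitions of $\outcome_\emptyset$ induce connected subgraphs. Each can thus be built from singletons by repeatedly letting a lone agent join a neighbor.
\end{proof}

\begin{corollary}
Take $n/10$ disjoint copies of this game, start from the singletons, and draw each move uniformly among the available ones. With probability $1-2^{-\Omega(n)}$ the dynamics is infinite.
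\end{corollary}
\begin{proof}
No coalition ever meets two copies. Given the copy in which a move occurs, the move is uniform among those of that copy. We can therefore sample an independent random dynamics for each copy in advance and interleave them. Each is infinite with a constant probability $p>0$, and the process stops only if all are finite. This has probability $(1-p)^{n/10}$.
\end{proof}

In this example $y$ and $z$ follow their neighbors, while $x_1$ and $x_2$ avoid a stranger. We now use these two behaviors to make a tree simulate a circuit.

\subsection{From Circuits to Trees}
A \emph{circuit} consists of a finite set $V$ of gates and an initial \emph{state} in $\{0,1\}^V$. A gate $v$ computes a function $f_v$ of its inputs, which are other gates. It is either $\ID$ (the identity) or $\NOT$, with one input, or $\AND$, $\OR$, $\NAND$ or $\NOR$, with two distinct inputs. Feedback is allowed.

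Gate $v$ is \emph{excited} in state $\sigma$ if $\sigma_v\ne f_v(\sigma)$. A \emph{run} starts in the initial state and flips one excited gate at each step. It is \emph{maximal} if it is infinite or ends with no gate excited. The circuit is \emph{persistent} if, in every run, an excited gate stays excited as long as it is not flipped. It is \emph{inverting} if it uses only $\NOT$, $\NAND$ and $\NOR$.

The \emph{wiring graph} has two nodes $v^-$ and $v^+$ for each gate $v$, and an edge $\{u^+,v^-\}$ whenever $u$ is an input of $v$. There is no edge between $v^-$ and $v^+$. The circuit is \emph{thin} if its gates form a connected network and every component of its wiring graph is a path with at most ten nodes.

\begin{lemma}\label{lem:tree}
There is a constant $\Delta$ with the following property. Given a thin, persistent, inverting circuit, one can construct in polynomial time a tree with $\Theta(|V|)$ nodes and maximum degree at most $\Delta$, and an initial outcome, such that for both $\lambda=0$ and $\lambda=1$:
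\begin{itemize}
\item[(i)] every maximal dynamics induces a maximal run, which has at most as many steps and is finite if and only if the dynamics is finite;
\item[(ii)] in every reachable outcome each agent has at most one move, so every move is a best response.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\theta_v=2$ for a $\NAND$ gate and $\theta_v=1$ otherwise. Thus $f_v=1$ exactly when fewer than $\theta_v$ inputs of $v$ are $1$. Let $m$ be a sufficiently large multiple of $4$. It is an absolute constant, independent of the circuit.

\medskip\noindent\emph{The agents.}
The non-empty coalitions will be called \emph{rooms}. Every room has a \emph{scale} $\rho$ and a set of \emph{residents}, who will never move.
\begin{itemize}
\item Each gate $v$ has three rooms. Room $A_v$ has scale $1$ and $m$ residents. Room $B_v$ has scale $1$ and $m+4$ residents. Room $D_v$ has scale $49/2$ and $49m/2$ residents.
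\item Each component of the wiring graph has one room, called its \emph{hall}, with scale $4$ and $4m$ residents. We write $H(v^-)$ and $H(v^+)$ for the halls of the components containing $v^-$ and $v^+$. These two halls may coincide.
\end{itemize}
Each gate also has eight \emph{mobile} agents: a \emph{sensor}, five \emph{relays}, a \emph{gauge} and an \emph{emitter}. A mobile agent has two designated rooms, her \emph{side} $0$ and her side $1$. In each of them she has a private set of residents, her \emph{anchors}, as specified in Table~\ref{tab:gate}.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Side $0$} & \multicolumn{2}{c}{Side $1$}\\
Agent & Room & Anchors & Room & Anchors\\
\midrule
sensor & $H(v^-)$ & $24$ & $D_v$ & $142+6\theta_v$\\
each relay & $A_v$ & $1$ & $D_v$ & $24$\\
gauge & $B_v$ & $m/4$ & $A_v$ & $m/4$\\
emitter & $B_v$ & $2$ & $H(v^+)$ & $9$\\
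\bottomrule
\end{tabular}
\caption{The mobile agents of gate $v$.}\label{tab:gate}
\end{table}

The purpose of the scales is as follows. A signal passes from a gauge to her emitter, then to a sensor of the next gate, and then to the relays. The rooms in which these agents meet get larger at each step, so each agent weighs her predecessor more than her successors. The growth of the rooms is undone by the next gauge, who has so many neighbors that she reacts to the mere number of relays in $A_v$.

\medskip\noindent\emph{The edges.}
Join each sensor to the five relays of her gate, and each gauge to the emitter of her gate. Join the emitter of $u$ to the sensor of $v$ whenever $u$ is an input of $v$. Join every mobile agent to her anchors. Join every anchor in a room of scale $\rho$ to $2\rho$ further residents of that room, used for nothing else. This uses $3(m/4+5)$ residents of $A_v$, $3(m/4+2)$ residents of $B_v$, and a number bounded independently of $m$ in every other room. So there are enough residents. Connect the unused residents of each room by a path.

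The graph obtained so far is a forest. Indeed, the sensors and emitters induce a copy of the wiring graph, and everything else consists of pendant trees and separate paths. As long as some room has two residents in different components, join two such residents by an edge. This creates no cycle. At the end, the residents of each room lie in one component. The two sides of a mobile agent are connected through her anchors, and the circuit is connected, so the result is a tree.

Every room has constant size, and a resident has at most one neighbor who is not a resident of her room. Mobile agents have constant degree too. So the tree has bounded degree and $\Theta(|V|)$ nodes.

\medskip\noindent\emph{The preferences.}
Call an outcome \emph{regular} if every resident is in her room and every mobile agent is on one of her two sides. It defines a state $\sigma$ of the circuit, in which $\sigma_v$ is the side of the emitter of $v$.

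Define the \emph{score} of a room $R$ of scale $\rho$ for agent $i$ as $d_i(R)/\rho$. In a regular outcome a room contains at most ten mobile agents, so
\[
m\cdot\val_i(R)=\frac{d_i(R)}{\rho}\,\bigl(1+O(1/m)\bigr),
\]
with an absolute implied constant. The scores of sensors, relays and emitters lie in a finite set that does not depend on $m$. For large $m$, a strict inequality between two of their scores therefore implies the same inequality between the values. We obtain the following properties of regular outcomes.

\begin{itemize}
\item[(R1)] \emph{No resident has a move.} An anchor has score at least $2$ for her room and at most $1$ for any other. The other residents have no neighbor outside their room.

\item[(R2)] \emph{The sensor of $v$ strictly prefers side $f_v(\sigma)$ to her other side.} If $\ell$ inputs of $v$ are $1$, her score for $H(v^-)$ is $6+\ell/4$. Whatever the sides of the relays, her score for $D_v$ lies in
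\[
\left[\tfrac{296}{49},\tfrac{306}{49}\right]\subset\left(6,\tfrac{25}{4}\right)\ \text{ if }\theta_v=1,
\qquad
\left[\tfrac{308}{49},\tfrac{318}{49}\right]\subset\left(\tfrac{25}{4},\tfrac{13}{2}\right)\ \text{ if }\theta_v=2.
\]
So she prefers $D_v$ if $\ell<\theta_v$, and the hall otherwise.

\item[(R3)] \emph{If the sensor is on side $b$, each relay strictly prefers side $b$.} Her score for $A_v$ is $1$. Her score for $D_v$ is $50/49$ if the sensor is there and $48/49$ otherwise.

\item[(R4)] \emph{If the emitter is on side $b$, the gauge strictly prefers side $1-b$ if and only if all five relays are on side $1-b$.} Here we use exact values. Let $\alpha=m/4$, and let $j$ be the number of relays in $A_v$. The values of $A_v$ and $B_v$ to the gauge are, respectively,
\[
\frac{\alpha}{4\alpha+j+\lambda}
\qquad\text{and}\qquad
\frac{\alpha+1-b}{4\alpha+5-b+\lambda}.
\]
For $b=1$, the second is larger exactly when $j=5$. For $b=0$, the first is larger exactly when $\alpha(1-j)>j+\lambda$, that is, when $j=0$.

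\item[(R5)] \emph{If the gauge is on side $b$, the emitter strictly prefers side $b$.} Her score for $B_v$ is $3$ if the gauge is there and $2$ otherwise. She is adjacent to at most two sensors, so her score for $H(v^+)$ lies in $[9/4,11/4]$.

\item[(R6)] \emph{A mobile agent can move only to her other side.} A sensor has scores at least $6$ on both sides and at most $5$ elsewhere. For a relay these bounds are $48/49$ and $1/4$, and for an emitter they are $2$ and $1$. A gauge has values $1/4-O(1/m)$ on both sides and $O(1/m)$ elsewhere.
\end{itemize}
By (R1) and (R6), moves preserve regularity, and assertion (ii) holds from any regular outcome.

\medskip\noindent\emph{The simulation.}
In the initial outcome, put every resident in her room. Put all mobile agents of each gate on the side given by its initial value.

Say that a mobile agent of gate $v$ is \emph{ahead} if she is on side $1-\sigma_v$. By definition the emitter is never ahead. We claim that every reachable outcome satisfies the following invariant.
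\begin{quote}
The moves made so far by emitters form a run of the circuit. For each gate $v$, the sensor is ahead only if $v$ is excited, a relay is ahead only if the sensor is, and the gauge is ahead only if all five relays are.
\end{quote}
Initially nobody is ahead. Assume that the invariant holds. By (R2)--(R5), an agent who is ahead has no move, and the available moves in gate $v$ are exactly these:
\begin{itemize}
\item the sensor goes ahead, if $v$ is excited;
\item a relay goes ahead, if the sensor is ahead;
\item the gauge goes ahead, if all relays are ahead;
\item the emitter changes side, if the gauge is ahead.
\end{itemize}
The first three kinds leave $\sigma$ unchanged and preserve the invariant. When the emitter of $v$ moves, the other seven agents of $v$ are ahead and $v$ is excited. This move is thus a step of the circuit, and after it no agent of $v$ is ahead. Every other excited gate remains excited by persistence. So the invariant is preserved.

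The list also shows that an excited gate always has an agent with a move. Hence a dynamics ending in a Nash stable outcome induces a finite maximal run. Finally, every eighth move within a gate is a move of its emitter, so an infinite dynamics induces an infinite run. This proves (i).
\end{proof}

\subsection{Computing with Thin Circuits}
We now show that thin persistent circuits can iterate an arbitrary Boolean map.

\begin{lemma}\label{lem:circuit}
Let $x\in\{0,1\}^k$, and let $F:\{0,1\}^k\to\{0,1\}^k$ be given by one decision tree per coordinate, with $\tau$ nodes in total. Let $T\in\{1,2,\dots\}\cup\{\infty\}$ be the first $t\ge1$ for which the first bit of $F^t(x)$ is $1$. One can construct in polynomial time a thin, persistent, inverting circuit with $\Theta(\tau)$ gates such that:
\begin{itemize}
\item[(i)] if $T<\infty$, every maximal run is finite and has at least $T$ steps;
\item[(ii)] if $T=\infty$, every maximal run is infinite.
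\end{itemize}
\end{lemma}
\begin{proof}
We first allow all six types of gate. The circuit consists of registers, blocks and a clock.

\medskip\noindent\emph{Registers.}
A \emph{register} is a cycle of gates, each of which has its predecessor as an input. It is divided into two consecutive \emph{halves}, numbered $0$ and $1$. Each half is a $\NOT$ gate followed by any number of ports. A \emph{port} consists of two consecutive gates $r,p$, where $r$ is an $\ID$ gate. In a \emph{read port}, $p=\ID(r)$. In a \emph{write port}, $p=\OR(r,c)$ for a gate $c$ outside the register.

The register \emph{holds} $b$ if all gates of half $b$ are $1$ and all its other gates are $0$. In that case none of its gates is excited, provided that $c=0$ at all write ports of half $1-b$. We use registers $X_1,\dots,X_k$ and $Y_1,\dots,Y_k$, and insert a new port each time one is needed.

\medskip\noindent\emph{Blocks.}
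A \emph{block} has an \emph{entry} gate $c$ and an \emph{exit} gate $e$. The entry is an $\ID$ gate whose input lies outside the block and is called its \emph{driver}. Blocks are defined recursively.
\begin{itemize}
\item ${\sf Write}(Z,b)$ uses a write port $r,p$ in half $b$ of register $Z$, with $p=\OR(r,c)$. Besides $c$, it has the gates $g=\ID(c)$ and $e=\AND(g,r)$.
\item ${\sf Test}(Z,Q_0,Q_1)$ uses a read port $r_b,p_b$ in each half $b$ of $Z$. The gate $t_b=\AND(c,r_b)$ drives the block $Q_b$. The exit is $e=\OR(o_0,o_1)$, where $o_b$ is the exit of $Q_b$.
\item ${\sf Guard}(Z)$ uses a read port $r,p$ in half $0$ of $Z$, and $e=\AND(c,r)$.
\item In a \emph{sequence} of blocks, the exit of each block drives the next. The sequence has the entry of its first block and the exit of its last.
\end{itemize}
Turn the decision tree of the $j$-th coordinate of $F$ into a block, replacing a query of bit $i$ by a test of $X_i$ and a leaf labeled $b$ by ${\sf Write}(Y_j,b)$. Let $P_1$ be the sequence of these $k$ blocks. Let $P_2$ be the sequence consisting of ${\sf Guard}(Y_1)$ followed by the blocks
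\[
{\sf Test}\bigl(Y_j,{\sf Write}(X_j,0),{\sf Write}(X_j,1)\bigr),\qquad j=1,\dots,k.
\]

\noindent\emph{The clock.}
Let $e_1,e_2$ be the exits of $P_1,P_2$. Add the gates
\begin{gather*}
w=\ID(e_1),\qquad h_1=\NOR(w,h_2),\qquad h_2=\NOR(e_2,h_1),\\
\varphi_1=\NOR(h_2,e_2),\qquad \varphi_2=\NOR(h_1,e_1),
\end{gather*}
and let $\varphi_i$ drive $P_i$. Initially $X_j$ holds $x_j$, $Y_j$ holds $0$, $h_1=1$, and all other gates outside the registers are $0$.

\medskip\noindent\emph{Thinness.}
The circuit is connected and has $\Theta(\tau)$ gates. The components of its wiring graph are single edges, except for the following paths:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
{\sf Write}: & $(g^-,c^+,p^-,r^+,e^-,g^+)$;\\
{\sf Test}: & $(p_0^-,r_0^+,t_0^-,c^+,t_1^-,r_1^+,p_1^-)$ and $(o_0^+,e^-,o_1^+)$;\\
{\sf Guard}: & $(c^+,e^-,r^+,p^-)$;\\
clock: & $(w^-,e_1^+,\varphi_2^-,h_1^+,h_2^-,e_2^+,\varphi_1^-,h_2^+,h_1^-,w^+)$.
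\end{tabular}
\end{center}
So the circuit is thin. The gates $g$ and $w$ are there to keep the first and the last of these paths from closing into cycles.

\medskip\noindent\emph{Behavior of the blocks.}
We say that a gate \emph{rises} or \emph{falls} when it flips to $1$ or to $0$. A block is \emph{idle} if its driver and all its gates are $0$, where ports count as part of the registers. An idle block has no excited gate, whatever happens in the registers, and its write ports act as $\ID$ gates.

Suppose that all registers hold values, that $P_1$ and $P_2$ are idle, and that $\varphi_i$ rises. Assume for now that the other driver stays $0$, that $\varphi_i$ falls only after $e_i$ has risen, and that it then stays $0$ until $e_i$ has fallen. Notice that $P_i$ writes no register that it reads. Also, any two of its {\sf Write} blocks for the same register lie in different branches of a test, so at most one of them is started. By induction on their structure, the blocks in $P_i$ respond to a rising driver as follows.
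\begin{itemize}
\item In ${\sf Write}(Z,b)$, the entry rises and excites $g$. If $Z$ holds $b$, then $r=1$ already. Otherwise $p$ is excited as well. All other blocks with a port in $Z$ are idle, so the gates of $Z$ flip one at a time around the cycle, starting with $p$ and ending with $r$. The exit becomes excited only when both $g$ and $r$ are $1$, and then $Z$ holds $b$.
\item In a test of a register holding $b$, the entry rises, then $t_b$, then $Q_b$ responds, and then the exit rises. The block $Q_{1-b}$ stays idle.
\item In ${\sf Guard}(Z)$, the entry rises. If $Z$ holds $0$, the exit rises next. Otherwise no gate of the block is excited, and we say that it is \emph{stuck}.
\item The blocks of a sequence respond one after another.
\end{itemize}
Unless it is stuck, each block thus makes finitely many flips, with its exit last, and leaves no gate of its own or of a register excited.

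When the driver later falls, the gates of the block that rose fall one at a time in the same order, again with the exit last. The registers do not change, because $r=1$ at every write port that was used. At no point in these two passes does a gate lose its excitation without flipping.

\medskip\noindent\emph{Behavior of the clock.}
Initially only $\varphi_1$ is excited. Each round proceeds as follows, and this also verifies the assumptions on the drivers made above.
\begin{enumerate}
\item Gate $\varphi_1$ rises. Block $P_1$ stores $F(X)$ in $Y$, and $e_1$ rises.
\item In this order, $w$ rises, $h_1$ falls, $h_2$ rises and $\varphi_1$ falls. Block $P_1$ becomes idle, with $e_1$ falling last.
\item Both $w$ and $\varphi_2$ are now excited. Gate $w$ stays excited until it falls, and its fall excites nothing while $h_2=1$. Gate $\varphi_2$ rises. If $Y_1$ holds $1$, the guard gets stuck, and once $w$ has fallen no gate is excited.
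\item Otherwise $P_2$ copies $Y$ into $X$, then $e_2$ rises, and then $h_2$ falls.
\item When both $w$ and $h_2$ have fallen, $h_1$ rises, and then $\varphi_2$ falls. Block $P_2$ becomes idle, with $e_2$ falling last.
\end{enumerate}
After step 5, all gates outside the registers have their initial values, and a new round begins. No gate loses its excitation without flipping, so the circuit is persistent. Round $t$ stores $F^t(x)$ in $Y$. A maximal run therefore stops in round $T$ if $T<\infty$, and never stops otherwise.

\medskip\noindent\emph{Making the circuit inverting.}
Let $v$ be an $\ID$, $\AND$ or $\OR$ gate. Add a gate $v'$ that computes $1-f_v$ on the same inputs, with initial value opposite to that of $v$, and redefine $v=\NOT(v')$. Up to renaming a node, this adds one isolated edge to the wiring graph. So the circuit stays thin.

By induction on a run, deleting $v'$ from a reachable state gives a reachable state of the old circuit, and one of two cases holds.
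\begin{itemize}
\item The values of $v'$ and $v$ differ. Then $v$ is not excited, and $v'$ is excited exactly when the old gate $v$ is.
\item They agree, and the old gate $v$ is excited. Then $v$ is excited and $v'$ is not. By persistence of the old circuit, flips of other gates preserve this case.
\end{itemize}
Thus each flip of the old gate is replaced by two flips, and persistence, (i) and (ii) are preserved. Treating all such gates in turn at most doubles the size of the circuit.
\end{proof}

\subsection{Complexity and Length of Convergence}
We can now combine the two lemmas.

\begin{theorem}\label{thm:pspace}
There is a constant $\Delta$ such that the following holds for both MFHGs and FHGs. Given an unweighted tree of maximum degree at most $\Delta$ and an initial outcome, it is PSPACE-hard to distinguish between these cases:
\begin{itemize}
\item[(a)] every dynamics is finite;
\item[(b)] no dynamics reaches a Nash stable outcome.
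\end{itemize}
\textsc{Possible Convergence} and \textsc{Necessary Convergence} are PSPACE-complete on these trees, also when only best responses are allowed.
\end{theorem}
\begin{proof}
There are $n^n$ outcomes, and each can be stored in polynomial space. One can guess, move by move, a dynamics that reaches a Nash stable outcome. One can likewise guess a dynamics with $n^n$ moves, which exists exactly when an infinite one does. By Savitch's theorem, both problems are in PSPACE.

For hardness, fix a deterministic one-tape machine that decides a PSPACE-complete language in linear space. Such a machine exists by padding. We may assume that it accepts by entering a special state on its first cell, and that it idles forever when it rejects.

Encode a configuration on $\ell$ cells with a constant number of bits per cell. These record the symbol, whether the head is present, and if so the state of the machine. Choose the encoding so that the first bit is $1$ exactly in the accepting configurations. Each bit of the next configuration depends on at most three cells, and so has a decision tree of constant size. This defines a map $F$ with $\tau=\Theta(\ell)$. Let $x$ encode the initial configuration. Then $T<\infty$ if and only if the machine accepts.

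Apply Lemma~\ref{lem:circuit} and then Lemma~\ref{lem:tree}. If the machine accepts, all maximal runs are finite, and (a) holds. Otherwise all maximal runs are infinite, and (b) holds. Both problems have a positive answer in case (a) and a negative one in case (b). By Lemma~\ref{lem:tree}(ii), all moves are best responses.
\end{proof}

The same construction shows that a stable outcome can be reachable and yet exponentially far away.

\begin{theorem}\label{thm:exp}
For infinitely many $n$ there exist an unweighted tree with $n$ nodes and maximum degree at most $\Delta$, and an initial outcome, such that every maximal dynamics is finite and has $2^{\Omega(n)}$ moves. This holds in both the MFHG and the FHG.
\end{theorem}
\begin{proof}
In the previous proof, use a machine that runs a binary counter with $\ell$ bits through all its values and then accepts. Now $2^\ell-1\le T<\infty$ and $\tau=\Theta(\ell)$. Lemmas~\ref{lem:circuit} and~\ref{lem:tree} give a tree with $n=\Theta(\ell)$ nodes on which every maximal dynamics is finite and has at least $T$ moves.
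\end{proof}

\section{Conclusions}
In unweighted MFHGs, two is the smallest size of a deviating group for which stability can be reached from every outcome. With pairs, polynomially many steps lead to a strong Nash stable outcome. With single agents, a Nash stable outcome may be unreachable or exponentially far away, even on trees of bounded degree.

Several questions remain. We have not optimized $\Delta$, and it would be interesting to find the smallest degree for which Theorem~\ref{thm:pspace} holds. On graphs of maximum degree two every dynamics is finite. There a move either increases the number of edges inside coalitions, or preserves that number and decreases the sum of the squared coalition sizes.

We also do not know whether a Nash stable outcome can always be reached on a tree when the initial coalitions are connected. Finally, the worst-case length of a shortest converging dynamics lies between $2^{\Omega(n)}$ and $n^n$, and we leave this gap open.

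\end{document}
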